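# When Data Deletion Helps: Sharp Conditions for Any Deleted Fraction and for Training in a Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budhraja, Gangrade, Olshevsky and Saligrama gave a sufficient condition for the deletion of one random training point to lower the test loss of a strongly convex regularized risk minimizer. We replace it by a two-sided bound for every random deletion rule, including the removal of a constant fraction over several rounds. The bound needs no convexity and has an optimal constant, and our theorem contains theirs. For ridge regression we find the exact region in which deletion helps for every design. Finally, we let each fitted model generate the next batch of data, and we compute the limiting excess test loss. When $n$ points arrive and $k<n$ random points are deleted per round, and the feedback has scalar strength $\rho$, deletion lowers the excess loss to leading order if and only if $\rho>(1+k/n)/4$. For $\rho\ge1/2$ the improvement is by an unbounded factor.

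## I. INTRODUCTION

In adaptive reinforcement learning, an estimator is often trained in rounds, on a buffer filled by its own earlier versions. Budhraja et al. [1] found that discarding a random part of this buffer can improve the final policy. To explain this, they studied regularized empirical risk minimization (ERM) on $N$ points with penalty $\lambda$. Their main theorem says that deleting one uniformly random point lowers the expected test loss when
$$\lambda D>CN/2. \tag{1}$$
Here $D$ is a first-order influence term and $C$ is a curvature constant. Both are recalled below.

They name three gaps between this theorem and their experiments. The theorem removes one point, while the experiments remove 10–50% of the data. It assumes strong convexity. It also ignores the dependence of the data on earlier estimators. We address each gap. Our contributions are:

1. We determine the effect of any random deletion rule up to an explicit error with an optimal constant. Strong convexity is replaced by an error bound, and criterion (1) is recovered as a special case (Theorem 1).
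2. For ridge regression, we give a condition that is necessary and sufficient for deletion to help on all designs. It strictly enlarges the region found in [1] (Theorem 2).
3. When the fitted models generate the data, we find the exact limit of the rescaled excess loss, and the feedback strength at which deletion starts to help (Theorem 3).

## II. RELATED WORKS

Influence functions approximate the effect of deleting a group of points by expanding around the full-data fit [2], [3]. Rubinstein and Hopkins [4] bound the error of a Newton step under local strong convexity. They also obtain nearly tight rates for random deletions in Gaussian logistic regression. These results concern the error for a realized deleted set. We study the expected test loss and expand around the fit weighted by the survival probabilities, where the linear term has mean zero. The same cancellation underlies bias bounds for averaged estimators [5]. Error bounds are an established substitute for strong convexity [6], and they have been used in perturbation analyses of generalization [7].

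For ridge regression, Patil and Du [8] prove asymptotic equivalences between subsampling and regularization. It is also known that more data can hurt [9], [10]. Theorem 2 concerns finite, arbitrary designs. Its proof uses a lower bound on $QK+KQ$ of the kind studied by Strang [11].

Our feedback model and its contraction assumption come from performative prediction [12]. Retraining on past data is studied in [13], [14]. Yang et al. [15] derive a bias–variance threshold for dropping stale replay data after a change in dynamics. A transition at feedback strength $1/2$ is familiar from the elephant random walk, where fading or windowed memory moves the critical point [16], [17]. Our moment recursion follows classical stochastic approximation [18]. We are not aware of an earlier limit formula for ERM with random deletion in a feedback loop, or of the threshold $(1+k/n)/4$.

## III. PROBLEM STATEMENT

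Fix a sample $z_1,\dots,z_N$ and an open convex parameter set $\Omega\subseteq\mathbb R^d$. For weights $u\in[0,1]^N$, let
$$F_u(w)=\sum_{i=1}^N u_i\,\ell(w;z_i)+\lambda R(w),\qquad L(w)=\mathbb E_{z\sim P_{\rm test}}\,\ell(w;z).$$
Write $w_u$ for a minimizer of $F_u$, and $\hat w=w_{\mathbf 1}$ for the full-data fit. Matrix norms are operator norms.

A *deletion rule* is a random vector $\xi\in\{0,1\}^N$, where $\xi_i=1$ means that $z_i$ is kept. Its coordinates may be dependent. Let $p=\mathbb E\xi$ be the vector of survival probabilities, and set
$$\mathcal G=L(\hat w)-\mathbb E L(w_\xi),\qquad \Gamma=L(\hat w)-L(w_p).$$
Deletion helps when the gain $\mathcal G$ is positive. The number $\Gamma$ is the gain from one deterministic reweighting. We measure the spread of the rule around $q\in[0,1]^N$ by
$$V(q)=\sup_{v_i\in\mathbb R^d,\ \|v_i\|\le1}\ \mathbb E\Big\|\sum_i(\xi_i-q_i)v_i\Big\|^2,\qquad V=V(p).$$

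## IV. DATA DELETION FROM A FIXED SAMPLE

*Setup.* The first two assumptions are those of [1], without the bounds on $\nabla R$ and $\nabla^2R$.

**Assumption 1 (Smooth loss).** Each $\ell(\cdot;z)$ is $C^2$ on $\Omega$, with $\|\nabla\ell\|\le G$, $\|\nabla^2\ell\|\le H$, and a $\beta$-Lipschitz Hessian.

**Assumption 2 (Smooth regularizer).** $R$ is $C^2$ on $\Omega$ with a $\beta_R$-Lipschitz Hessian.

**Assumption 3 (Error bound).** There is $\alpha>0$ such that the following holds for $u=\mathbf 1$, for $u=p$, and for every value $u$ of $\xi$. For each $w\in\Omega$, some minimizer $w'$ of $F_u$ satisfies
$$\alpha\|w-w'\|\le\|\nabla F_u(w)\|.$$
Moreover, all minimizers of $F_u$ have the same test loss.

The last requirement makes $L(w_u)$ well defined. Assumption 3 holds if the full and reduced objectives are $\alpha$-strongly convex on $\mathbb R^d$, as in the proof in [1], because $F_p=\mathbb EF_\xi$. It is strictly weaker. It survives smooth bi-Lipschitz reparametrization, with a different $\alpha$, and it allows redundant parameters.

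Let $H_0=\nabla^2F_{\mathbf 1}(\hat w)$, with pseudoinverse $H_0^+$. The quantities in (1) are
$$C=\frac{3HG^2}{\alpha^2}+\frac{(N\beta+\lambda\beta_R)G^3}{\alpha^3},\qquad D=-\frac1\lambda\nabla L(\hat w)^\top H_0^+\sum_i\nabla\ell(\hat w;z_i).$$

**Theorem 1 (Arbitrary deletion).** *Suppose Assumptions 1–3 hold.*

*(a) For every deletion rule,*
$$|\mathcal G-\Gamma|\le CV/2. \tag{2}$$
*Hence deletion helps if $\Gamma>CV/2$ and hurts if $\Gamma<-CV/2$.*

*(b) If a uniformly random set of $k$ points is deleted, then also*
$$|\mathcal G-k\lambda D/N|\le Ck^2/2.$$

*(c) The constant in (2) is optimal. Fix an even $N$, $1\le k<N$, $G,H>0$, $\beta_R\ge0$ and $\theta\in(0,1)$. For uniform deletion of $k$ points, there is a strongly convex instance with $\Gamma>\theta CV/2$ and $\mathcal G<0$. There is another with $\Gamma<-\theta CV/2$ and $\mathcal G>0$.*

*Proof Sketch.* We expand the stationarity equation of $F_\xi$ at $w_p$. The linear term has mean zero, and three quadratic terms remain, each controlled by $V$. The error bound supplies a short solution of $\nabla^2F_p\,a=\nabla L$, even when the Hessian is singular. The full proof is in Appendix A. ∎

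Part (b) with $k=1$ gives criterion (1), so the main theorem of [1] is a special case.

Part (a) is the useful statement for large deletions. By Lemma 6, $V$ is at most the expected number of deleted points for independent deletion, for uniform deletion, and for the multi-round rule of [1] applied to fixed batches. Suppose that $\alpha$ is of order $N$ and $\lambda=O(N)$. Then the error in (2) is $O(1/N)$, even if half the data is removed. For the same deletion, the error in (b) is of order one.

**Remark 1 (Uniform deletion).** Let $\kappa=1-k/N>0$. Then $w_p$ is the full-data fit with penalty $\lambda/\kappa$. So uniform deletion cannot beat the best penalty by more than $CV/2$.

In the strongly convex case, let $D(\nu)$ be the value of $D$ at penalty $\nu$. Implicit differentiation shows that the test loss of the full-data fit has derivative $-D(\nu)$ in $\nu$. Thus $\Gamma=\int_\lambda^{\lambda/\kappa}D(\nu)\,d\nu$. If $\nu D(\nu)\ge CN/2$ on this interval, then
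$$\Gamma\ge\tfrac12CN\log(1/\kappa)>\tfrac12Ck\ge\tfrac12CV.$$
So the one-point criterion, checked along an interval of penalties, certifies the deletion of all $k$ points.

**Remark 2 (Several rounds).** Unequal survival probabilities can beat every penalty. Take $\ell=\frac12\|w-z\|^2$ and $R=\frac12\|w\|^2$ in the plane. Let an old batch equal $e_2$. Let a new batch of the same size, and the test point, equal $e_1$. Every full-data fit lies on the diagonal and has test loss at least $1/4$. Deleting half of the old batch gives a loss tending to $1/9$ as $N\to\infty$ with $\lambda$ fixed.

*Application to Ridge Regression.* As in [1], take $\ell=(w^\top x-y)^2$, $R=\|w\|^2$ and $L(w)=\|w-w_\star\|^2$. The features $x_i$ are fixed and nonzero. The labels are $y_i=w_\star^\top x_i+\varepsilon_i$, where the noises are centered, uncorrelated, of variance $\sigma^2$, and independent of $\xi$. Here $\mathcal G$ is also averaged over the noise.

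Let $M=\sum_ix_ix_i^\top$ have largest eigenvalue $\mu_{\max}$, and define
$$\tau=\frac{\mu_{\max}}\lambda,\qquad s=\frac{\lambda\|w_\star\|^2}{\sigma^2},\qquad \Psi(\kappa)=1-\kappa\tau^2-s(2+\tau+\kappa\tau).$$

**Theorem 2 (Exact region for ridge regression).**

*(a) Suppose each point survives with probability at most $\kappa\le1$, and $\Psi(\kappa)>0$. Then*
$$\mathcal G\ge\frac{(1-\kappa)\,\sigma^2\operatorname{Tr}M}{\lambda^2(1+\tau)^2(1+\kappa\tau)^2}\,\Psi(\kappa), \tag{3}$$
*and $\mathcal G>0$ unless the rule never deletes. In particular, if $\tau+2s<1$, then deleting any nonempty set helps.*

*(b) If $\|x_i\|=r$ for all $i$ and $\Psi(1-r^2/\mu_{\max})>0$, then deleting any single point helps.*

*(c) If all $x_i$ are equal and parallel to $w_\star$, and exactly $\kappa N$ points are kept, then (3) is an equality, whatever the sign of $\Psi(\kappa)$.*

The proof is in Appendix B. By (a) and (c), uniform deletion of $k$ points helps on all problems with given $(\tau,s)$ if and only if $\Psi(1-k/N)>0$. Likewise, (b) is exact whenever $\mu_{\max}/r^2$ is an integer, as one sees by taking $N$ to be that integer.

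The ridge corollary of [1] assumes equal feature norms and deletes one random point. Among other conditions, it requires $\tau<k_1$ and $s<k_3$ for constants with $2(1-k_3)>(1+k_1)^3$. These conditions imply $\tau+2s<1$ and are strictly stronger. Under them, every deletion helps.

Theorem 2 also shows the limits of this example. Since $\Psi$ is decreasing, $\Psi(\kappa)>0$ implies $\Psi(0)>0$. A guarantee for all designs is therefore possible only when the zero estimator already beats the full-data fit. The next section gives a mechanism that works for consistent estimators.

## V. DATA DELETION IN A FEEDBACK LOOP

*Setup.* Let $\mathcal K\subset\Omega$ be compact and convex. Deploying $w\in\mathcal K$ produces data from a law $P_w$, which depends measurably on $w$. We write $P_wh$ for the mean of $h$ under this law.

Fix integers $0\le k<n$, and put $\delta=k/n$. The buffer $B_1$ holds $n$ independent draws from $P_{w_0}$, for a given $w_0\in\mathcal K$. Round $t\ge1$ has three steps.

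1. Choose, measurably, a minimizer $w_t$ over $\mathcal K$ of $\sum_{z\in B_t}\ell(w;z)+\lambda R(w)$.
2. Delete $k$ uniformly random points from $B_t$.
3. Add $n$ independent draws from $P_{w_t}$ to obtain $B_{t+1}$.

**Assumption 4 (Stable feedback).** There are an interior point $w_\circ$ of $\mathcal K$ and constants $0<a_0<a_1$ such that, with $g(z)=\nabla\ell(w_\circ;z)$ and $b(w)=P_wg$:

- (i) $P_w\nabla^2\ell(v;\cdot)\succeq a_1I$ for all $v,w\in\mathcal K$.
- (ii) $\|b(w)\|\le a_0\|w-w_\circ\|$ on $\mathcal K$, and $b$ is differentiable at $w_\circ$.
- (iii) $P_w\nabla^2\ell(w_\circ;\cdot)$ and $P_w[gg^\top]$ are continuous at $w=w_\circ$, and $P_{w_\circ}[gg^\top]\succ0$.

Individual losses need not be convex. We take $P_{\rm test}=P_{w_\circ}$, the distribution at the equilibrium of the loop. With $H_\circ=\nabla^2L(w_\circ)$, define
$$J=-H_\circ^{-1/2}\,b'(w_\circ)\,H_\circ^{-1/2},\qquad \Sigma=H_\circ^{-1/2}P_{w_\circ}[gg^\top]H_\circ^{-1/2}.$$
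The matrix $J$ measures how much of the current error is passed on to the next batch, and $\|J\|<1$. For example, if $\ell=\frac12(w-z)^2$ and $z=\rho w\pm1$ with equal probabilities, then $J=\rho$.

Let $\mathcal E_t(k)=\mathbb EL(w_t)-L(w_\circ)$ be the excess test loss.

**Theorem 3 (Deletion under feedback).** *Under Assumptions 1, 2 and 4,*
$$\lim_{t\to\infty}nt\,\mathcal E_t(k)=\Lambda(\delta):=\frac{1+\delta}{2(1-\delta)}\int_0^\infty e^{-(1+\delta)u}\operatorname{Tr}\big(e^{uJ}\Sigma e^{uJ^\top}\big)\,du\in(0,\infty]. \tag{4}$$
*For $k\ge1$, the following hold.*

*(a) If $\frac12(J+J^\top)\prec\frac{1+\delta}4I$, then $\Lambda(0)<\Lambda(\delta)$. If $\frac12(J+J^\top)\succ\frac{1+\delta}4I$ and $\Lambda(\delta)<\infty$, then $\Lambda(\delta)<\Lambda(0)$.*

*(b) If $J=\rho I$, then $\mathcal E_t(k)=t^{-\min\{1,\,2(1-\rho)/(1-\delta)\}+o(1)}$, and*
$$\lim_{t\to\infty}\frac{\mathcal E_t(k)}{\mathcal E_t(0)}=\begin{cases}\dfrac{(1+\delta)(1-2\rho)}{(1-\delta)(1+\delta-2\rho)},&\rho<1/2,\\[2mm]0,&\rho\ge1/2.\end{cases}$$
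*This limit is less than one if and only if $\rho>(1+\delta)/4$.*

*Proof Sketch.* The buffer average of $g$ follows a stochastic approximation scheme. Deletion multiplies its step size by $1/(1-\delta)$, so early errors are forgotten faster. It also multiplies the noise variance per round by $1+\delta$. Formula (4) records both effects. The full proof is in Appendix C. ∎

The case $k=1$ is the operation analyzed in [1], repeated inside the loop. With scalar feedback, it helps to leading order exactly when $\rho>(1+1/n)/4$. The limit (4) does not involve $\lambda$, so this gain does not come from regularization. For $J=\rho I$ with $\rho>1/4$, the function $\Lambda$ is smallest at $\delta=2\sqrt\rho-1$.

## VI. CONCLUSION

On a fixed sample, random deletion acts like reweighting by the survival probabilities, up to the sharp error $CV/2$. For ridge regression, the region where it helps on all designs is known exactly. In a feedback loop, it helps once the feedback passes an explicit threshold.

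Two restrictions remain. Assumption 3 allows nonconvex objectives, but it need not hold for a general neural network. Theorem 3 deletes a fixed number of points per round. It does not cover deleting a fixed fraction of the whole buffer, which Theorem 1 treats only for fixed batches.

## APPENDIX

### A. Proof of Theorem 1

We prove three lemmas and then the theorem. Let $q$ be either $p$ or $\mathbf 1$, and fix a minimizer $w_q$. Write $A=\nabla^2F_q(w_q)$ and $g_i=\nabla\ell(w_q;z_i)$. The first lemma replaces the bound on the inverse Hessian.

**Lemma 4.** *The vector $a=A^+\nabla L(w_q)$ satisfies $Aa=\nabla L(w_q)$ and $\|a\|\le G/\alpha$.*

*Proof.* Fix $v\in\mathbb R^d$, and let $w=w_q+\epsilon v$ for small $\epsilon>0$. Take the minimizer $w'$ from Assumption 3. Since $L(w')=L(w_q)$ and $L$ is $G$-Lipschitz,
$$|L(w)-L(w_q)|\le (G/\alpha)\|\nabla F_q(w)\|.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $|\nabla L(w_q)^\top v|\le(G/\alpha)\|Av\|$. So $\nabla L(w_q)$ is orthogonal to $\ker A$, which proves the first claim. Taking $v=A^+a$ gives $\|a\|^2\le(G/\alpha)\|a\|$. ∎

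**Lemma 5 (Expansion at $q$).**
$$\Big|\mathbb EL(w_\xi)-L(w_q)+\sum_i(p_i-q_i)\,a^\top g_i\Big|\le \frac{CV(q)}2.$$

*Proof.* Put
$$Z=\sum_i(\xi_i-q_i)g_i,\qquad W=\sum_i(\xi_i-q_i)\nabla^2\ell(w_q;z_i).$$
At $w_q$, the function $F_\xi$ has gradient $Z$ and Hessian $A+W$. By Assumption 3, we may choose $w_\xi$ so that $h=w_\xi-w_q$ has $\|h\|\le\|Z\|/\alpha$. The definition of $V(q)$ and Lemma 4 give
$$\mathbb E\|h\|^2\le\frac{G^2V(q)}{\alpha^2},\qquad \mathbb E\|Wa\|^2\le\frac{H^2G^2V(q)}{\alpha^2}. \tag{5}$$

Let $\bar\beta=N\beta+\lambda\beta_R$. Taylor expansion of $\nabla F_\xi(w_\xi)=0$ and of $L$ yields
$$0=Z+(A+W)h+e,\qquad L(w_\xi)-L(w_q)=a^\top Ah+e',$$
with $\|e\|\le\bar\beta\|h\|^2/2$ and $|e'|\le H\|h\|^2/2$. Therefore
$$L(w_\xi)-L(w_q)+a^\top Z=-(Wa)^\top h-a^\top e+e'.$$
By Cauchy–Schwarz and (5), the expected absolute value of the right side is at most
$$\Big(\frac{HG^2}{\alpha^2}+\frac{\bar\beta G^3}{2\alpha^3}+\frac{HG^2}{2\alpha^2}\Big)V(q)=\frac{CV(q)}2.\qquad∎$$

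We will use a standard sampling identity. If $k$ of $m\ge2$ vectors are chosen uniformly without replacement, then
$$\operatorname{Cov}(\text{chosen sum})=\frac{k(m-k)}{m-1}\times(\text{empirical covariance of the }m\text{ vectors}), \tag{6}$$
where the empirical covariance is normalized by $m$.

**Lemma 6 (Spread of common rules).** *Independent deletion has $V=\sum_ip_i(1-p_i)$. Uniform deletion of $k$ points has $V\le k(N-k)/(N-1)$. If fixed batches arrive in rounds, and $k_t$ of the $N_t$ points present in round $t$ are deleted uniformly, then*
$$V\le\sum_tk_t\pi_t^2,\qquad \pi_t=\prod_{j>t}(1-k_j/N_j).$$

*Proof.* The first claim is additivity of variance, and the second follows from (6). For the third, take the Doob martingale of $\sum_i\xi_iv_i$ over the rounds. A point that survives round $t$ survives to the end with conditional probability $\pi_t$. So the increment in round $t$ is $-\pi_t$ times the conditionally centered sum of the deleted vectors. By (6), its second moment is at most $k_t\pi_t^2$. The increments are orthogonal, so these bounds add. ∎

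**Proof of Theorem 1.** Part (a) is Lemma 5 with $q=p$. For (b), take $q=\mathbf 1$. Then $V(\mathbf 1)\le k^2$, and the sum in Lemma 5 equals $k\lambda D/N$.

For (c), let $\Omega=\mathbb R$, and fix a small $\eta>0$ and a number $\gamma>0$. Put $\chi(w)=\eta\sin(w/\eta)$ and $G_\eta=G-(H+1)\eta$. Define $\psi$ and $R$ by
$$\psi(0)=0,\quad\psi'=G_\eta+H\chi,\qquad R(0)=R'(0)=0,\quad R''=1-\beta_R\chi.$$
Choose signs $s_i=\pm1$ with sum zero, and set $\ell(w;z_i)=s_i\psi(w)-\gamma w/\lambda$. Let $P_{\rm test}$ be a point mass with loss $\psi$.

For large $\lambda$, Assumptions 1 and 2 hold with $\beta=H/\eta$. Every $F_u$ is strongly convex, with $\alpha=\lambda(1-\eta\beta_R)-NH$.

Write $S=\sum_iu_is_i$ and $m=\sum_iu_i$. Stationarity reads
$$S\psi'(w_u)-m\gamma/\lambda+\lambda R'(w_u)=0.$$
Let $\lambda\to\infty$ with everything else fixed. Then $w_u=O(1/\lambda)$, and substitution gives
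$$w_u=-\frac{SG_\eta}\lambda+\frac{m\gamma+S^2(HG_\eta+\beta_RG_\eta^2/2)}{\lambda^2}+O(\lambda^{-3}).$$
Since $\psi(w)=G_\eta w+Hw^2/2+O(w^4)$,
$$L(w_u)=-\frac{SG_\eta^2}\lambda+\frac{m\gamma G_\eta+c_\eta S^2/2}{\lambda^2}+O(\lambda^{-3}),\qquad c_\eta=3HG_\eta^2+\beta_RG_\eta^3.$$

We have $S=0$ for $u=\mathbf 1$ and for $u=p$. For $u=\xi$, we have $\mathbb ES=0$, and (6) and Lemma 6 give $\mathbb ES^2=k(N-k)/(N-1)=V$. Consequently
$$\lambda^2\Gamma\to k\gamma G_\eta,\qquad\lambda^2\mathcal G\to k\gamma G_\eta-c_\eta V/2.$$
As $\eta\to0$, both $c_\eta$ and $\lim_{\lambda\to\infty}\lambda^2C$ tend to $c_0=3HG^2+\beta_RG^3$.

Choose $\gamma$ with $\theta c_0V/2<k\gamma G<c_0V/2$. Then take $\eta$ small, and finally $\lambda$ large. This gives the first instance. Replacing the test loss $\psi$ by $-\psi$ gives the second. ∎

### B. Ridge Regression Calculations

**Lemma 7.** *Let $qI\preceq Q\preceq I$ and $cI\preceq K\preceq I$, where $1-q\le2c$ and $1-c\le2q$. Then $QK+KQ\succeq2qcI$.*

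*Proof.* With $X=Q-qI$ and $Y=K-cI$,
$$QK+KQ-2qcI=(X+Y)^2+X(2cI-X)+Y(2qI-Y).$$
Each term is positive semidefinite, since $0\preceq X\preceq2cI$ and $0\preceq Y\preceq2qI$. ∎

**Proof of Theorem 2.** Put
$$B_\xi=\Big(I+\frac1\lambda\sum_i\xi_ix_ix_i^\top\Big)^{-1},\qquad B=B_{\mathbf 1},\qquad Q=I-\frac{\lambda}{\sigma^2}w_\star w_\star^\top.$$
With $q=1-s$, we have $qI\preceq Q\preceq I$.

Given $\xi$, the estimator has bias $-B_\xi w_\star$ and covariance $(\sigma^2/\lambda)(B_\xi-B_\xi^2)$. Its expected test loss is therefore $(\sigma^2/\lambda)\Phi(B_\xi)$, where
$$\Phi(X)=\operatorname{Tr}X-\operatorname{Tr}(QX^2).$$
We will also use the identity
$$q\Big(\frac1{1+\tau}+\frac1{1+\kappa\tau}\Big)-1=\frac{\Psi(\kappa)}{(1+\tau)(1+\kappa\tau)}. \tag{7}$$

(a) Let $c=\frac12\big((1+\tau)^{-1}+(1+\kappa\tau)^{-1}\big)$. By (7), $2qc>1$, so both $q$ and $c$ exceed $1/2$. In particular $Q\succeq0$.

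Let $\bar B=\mathbb EB_\xi$. Since $\mathbb EB_\xi^2\succeq\bar B^2$, we have $\mathbb E\Phi(B_\xi)\le\Phi(\bar B)$. Matrix inversion is operator convex and decreasing, so
$$\bar B\succeq(I+\kappa M/\lambda)^{-1}. \tag{8}$$

Put $\Delta=\bar B-B\succeq0$ and $K=(\bar B+B)/2$. Then $cI\preceq K\preceq I$ and $\bar B^2-B^2=K\Delta+\Delta K$. Lemma 7 gives
$$\Phi(B)-\Phi(\bar B)=\operatorname{Tr}\big[\Delta(QK+KQ-I)\big]\ge(2qc-1)\operatorname{Tr}\Delta.$$
The trace of $\Delta$ is positive if the rule deletes a point with positive probability. Also, by (8),
$$\operatorname{Tr}\Delta\ge\frac{(1-\kappa)\operatorname{Tr}M}{\lambda(1+\tau)(1+\kappa\tau)}.$$
Together with (7), this proves (3). The last claim follows from $\Psi(1)=(1+\tau)(1-\tau-2s)$.

(b) Let $\kappa=1-r^2/\mu_{\max}$, $c=(1+\tau)^{-1}$ and $x=x_i/\sqrt\lambda$. Then $\|x\|^2=(1-\kappa)\tau$. By the Sherman–Morrison formula, deleting point $i$ replaces $B$ by $B+\nu ee^\top$, where $e$ is a unit vector and
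$$\nu=\frac{\|Bx\|^2}{1-x^\top Bx}\ge\frac{c^2\|x\|^2}{1-c\|x\|^2}=\frac1{1+\kappa\tau}-c.$$
By (7), $q(1+c)>1$. Hence $q>1/2$ and $1-q<c$, so Lemma 7 applies with $K=B$. We obtain
$$\Phi(B)-\Phi(B+\nu ee^\top)=\nu\big[e^\top(QB+BQ)e+\nu e^\top Qe-1\big]\ge\nu\big[q(2c+\nu)-1\big].$$
This is positive by (7).

(c) Only the direction of the features changes. Along it, $\Phi$ goes from $(\tau+s)/(1+\tau)^2$ to $(\kappa\tau+s)/(1+\kappa\tau)^2$. The decrease is
$$\frac{(1-\kappa)\,\tau\,\Psi(\kappa)}{(1+\tau)^2(1+\kappa\tau)^2},$$
and $\operatorname{Tr}M=\lambda\tau$. ∎

### C. Proof of Theorem 3

The buffer has size $N_t=n+(n-k)(t-1)\ge t$. Let $\eta_t=n/N_{t+1}$ and $c=1/(1-\delta)$, so that $\eta_t=c/t+O(t^{-2})$.

For a bounded function $h$, let $\bar h_t$ be its average over $B_t$. Then
$$\bar h_{t+1}=(1-\eta_t)\bar h_t+\eta_tP_{w_t}h+\zeta_t(h), \tag{9}$$
where
$$\zeta_t(h)=\frac1{N_{t+1}}\Big[\sum_{z\text{ new}}\big(h(z)-P_{w_t}h\big)-\sum_{z\text{ deleted}}\big(h(z)-\bar h_t\big)\Big].$$
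Given the history up to the choice of $w_t$, the two sums are independent and centered. Equation (9) also holds at $t=0$, with $\eta_0=1$ and no deleted points.

Write $m_t=\bar g_t$. We say that a sequence of events holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(t^{-j})$ for every $j$.

**Lemma 8 (Consistency).** *For each $\epsilon>0$, the following hold w.o.p. We have $\|w_t-w_\circ\|\le\epsilon$. The buffer averages of $g$, $gg^\top$ and $\nabla^2\ell(w_\circ;\cdot)$ are within $\epsilon$ of their means under $P_{w_\circ}$.*

*Proof.* Unrolling (9) gives
$$\bar h_t=\sum_{j<t}\Pi_{j,t}\big(\eta_jP_{w_j}h+\zeta_j(h)\big),\qquad \Pi_{j,t}=\prod_{i=j+1}^{t-1}(1-\eta_i)\le \frac{N_{j+1}}{N_t}.$$
The bound uses $1-\eta_i=(N_i-k)/N_{i+1}$. The deterministic weights $\omega_{j,t}=\Pi_{j,t}\eta_j$ sum to one and are at most $n/t$.

For scalar $h$ with $|h|\le1$, we have $|\Pi_{j,t}\zeta_j(h)|\le4n/t$. Azuma's inequality gives
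$$\mathbb P\Big(\Big|\bar h_t-\sum_{j<t}\omega_{j,t}P_{w_j}h\Big|>\epsilon\Big)\le2e^{-\epsilon^2t/(32n^2)}. \tag{10}$$

Fix $a'\in(a_0,a_1)$. Apply (10) to the entries of $\nabla^2\ell(v;\cdot)$, for $v$ in a fine finite net of $\mathcal K$. The Hessians are Lipschitz, and the regularizer contributes $O(1/t)$. So by Assumption 4(i), the objective divided by $N_t$ is $a'$-strongly convex on $\mathcal K$ w.o.p. On this event, the optimality condition for $w_t$ gives
$$a'\|w_t-w_\circ\|\le\|m_t\|+O(1/t). \tag{11}$$

Suppose that $\|w_t-w_\circ\|\le r$ w.o.p. This is true for $r=\operatorname{diam}\mathcal K$. By a union bound, it then holds w.o.p. simultaneously at all indices in $[\sqrt t,t]$. Earlier indices have total weight $O(t^{-1/2})$. Hence (10) and Assumption 4(ii) give $\|m_t\|\le a_0r+\epsilon$ w.o.p., for each $\epsilon>0$.

By (11), we may replace $r$ by any number larger than $(a_0/a')r$. Finitely many repetitions make $r$ as small as we like. The same split of the indices, with (10) and Assumption 4(ii)–(iii), proves the claims about buffer averages. ∎

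We now use the coordinates $H_\circ^{1/2}(w-w_\circ)$. Thus
$$w_\circ=0,\qquad \nabla^2L(0)=I,\qquad b'(0)=-J,\qquad P_0[gg^\top]=\Sigma.$$
Put $Y_t=t\,\mathbb E[m_tm_t^\top]$ and $y_t=\operatorname{Tr}Y_t$.

**Lemma 9 (Second moments).** *Let $A=c\big(J-\frac{1+\delta}2I\big)$ and $Q=c^2(1+\delta)\Sigma/n$. Then*
$$t\,\mathcal E_t(k)=y_t/2+o(1+y_t), \tag{12}$$
$$Y_{t+1}=Y_t+t^{-1}\big[AY_t+Y_tA^\top+Q+o(1+y_t)\big]. \tag{13}$$

*Proof.* By Lemma 8, $w_t$ is an interior point w.o.p. Let $\bar H_t$ be the buffer average of $\nabla^2\ell(0;\cdot)$. Stationarity gives
$$0=m_t+\bar H_tw_t+O(\|w_t\|^2)+O(1/t).$$
Put $e_t=b(w_t)-Jm_t$. By Lemma 8 and the differentiability of $b$, for each $\epsilon>0$ we have w.o.p.
$$\|w_t+m_t\|+\|e_t\|\le\epsilon\|m_t\|+O(1/t).$$
All these variables are uniformly bounded, so
$$t\,\mathbb E\big[\|w_t+m_t\|^2+\|e_t\|^2\big]=o(1+y_t). \tag{14}$$
Since $\nabla L(0)=b(0)=0$, we have $L(w)-L(0)=\frac12\|w\|^2+O(\|w\|^3)$. Lemma 8 and (14) now give (12).

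Next, (9) with $h=g$ reads
$$m_{t+1}=\big(I-\eta_t(I-J)\big)m_t+\eta_te_t+\zeta_t(g).$$
The last term is conditionally centered. By (6) and Lemma 8,
$$\mathbb E\big[\zeta_t(g)\zeta_t(g)^\top\big]=\frac{(n+k)\Sigma+o(1)}{N_{t+1}^2}=\frac{Q+o(1)}{t^2}.$$
Take second moments, and bound the terms containing $e_t$ by Cauchy–Schwarz and (14). Multiplying by $t+1$ gives (13), because $\frac12I-c(I-J)=A$. ∎

**Proof of Theorem 3.** Fix $S>0$ and let $t'=\lceil te^{-S}\rceil$. On $[t',t]$, recursion (13) is a perturbed Euler scheme for $\dot Y=AY+YA^\top+Q$. Its steps tend to zero and their sum tends to $S$. The discrete Gronwall inequality gives $1+y_j=O(1+y_{t'})$ on this interval, and then
$$Y_t=e^{SA}Y_{t'}e^{SA^\top}+\int_0^Se^{uA}Qe^{uA^\top}du+o(1+y_{t'}). \tag{15}$$

Let $I_S$ be the trace of the integral. The first term has trace at least $\sigma_{\min}(e^{SA})^2y_{t'}$, which absorbs the error $o(y_{t'})$. Hence $\liminf y_t\ge I_S$ for every $S$, and so $\liminf y_t\ge I_\infty$.

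Suppose $I_\infty<\infty$. Since $Q\succ0$, all eigenvalues of $A$ then have negative real part. Given $\epsilon\in(0,1/2)$, choose $S$ with $\|e^{SA}\|^2\le\epsilon$. For large $t$, (15) gives
$$y_t\le2\epsilon y_{t'}+I_\infty+\epsilon.$$
By induction $y_t$ is bounded, and then $\limsup y_t\le(I_\infty+\epsilon)/(1-2\epsilon)$.

Thus $y_t\to I_\infty$, whether this limit is finite or not. Rescaling the integration variable by $c$ gives $I_\infty=2\Lambda(\delta)/n$. With (12), this proves (4).

(a) Let $U(u)=e^{-(1+\delta)u/2}e^{uJ}\Sigma e^{uJ^\top}\succ0$ and $\phi=\operatorname{Tr}U$. Then
$$\phi'=\operatorname{Tr}\Big[\Big(J+J^\top-\frac{1+\delta}2I\Big)U\Big].$$
Under the first hypothesis, $\phi$ is strictly decreasing, and both $\Lambda(0)$ and $\Lambda(\delta)$ are finite. Under the second, $\phi$ is strictly increasing. There we may assume $\Lambda(0)<\infty$, since otherwise the claim is immediate. In both cases,
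$$2\big(\Lambda(0)-\Lambda(\delta)\big)=\int_0^\infty f(u)\phi(u)\,du,\qquad f(u)=e^{-(1-\delta)u/2}-\frac{1+\delta}{1-\delta}e^{-(1+\delta)u/2}.$$
The function $f$ has integral zero. It changes sign once, from negative to positive, at some $u_0>0$. So the right side equals $\int f(u)(\phi(u)-\phi(u_0))\,du$. This is negative for decreasing $\phi$ and positive for increasing $\phi$.

(b) If $2\rho<1+\delta$, then
$$\Lambda(\delta)=\frac{(1+\delta)\operatorname{Tr}\Sigma}{2(1-\delta)(1+\delta-2\rho)}.$$
Otherwise $y_t\to\infty$, and the trace of (13) gives
$$\frac{y_{t+1}}{y_t}=1+\frac{c(2\rho-1-\delta)+o(1)}t.$$
By (12), $\mathcal E_t(k)=t^{-2(1-\rho)/(1-\delta)+o(1)}$ in this case. Both calculations also apply to $k=0$.

For $\rho<1/2$, the ratio of the excess losses tends to $\Lambda(\delta)/\Lambda(0)$, which is the stated value. For $\rho=1/2$, it tends to zero because $\Lambda(\delta)<\infty=\Lambda(0)$. For $\rho>1/2$, it tends to zero because $\min\{1,2(1-\rho)/(1-\delta)\}>2(1-\rho)$. Finally,
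$$(1-\delta)(1+\delta-2\rho)-(1+\delta)(1-2\rho)=\delta(4\rho-1-\delta),$$
and $(1+\delta)/4<1/2$. So the limit is less than one exactly when $\rho>(1+\delta)/4$. ∎
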